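# How Many Moments Does a Non-Iterative Camera Pose Solver Need? Bounds for Points and Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many non-iterative camera pose solvers reduce the 3D–2D correspondences to a few averages, called moments. To approach the Cramér–Rao bound (CRB), estimators such as FUSE-PnPL then read the data again in a Gauss–Newton step. We determine the cost of omitting this second pass. A solver may average any $k$ functions fixed in advance and apply any differentiable map to the result. We assume independent correspondences, an identifiable pose, a fixed field of view, Gaussian image noise of known variance $\sigma^2$, and image segments longer than $\ell$. The camera lies in the unit ball, and its distances to the landmarks lie between $1/\kappa$ and $1$. Suppose that the asymptotic position variance must be within a factor $K$ of the CRB on every such scene. For points and any fixed $K>1$, $\Theta(\log\kappa)$ moments are necessary and sufficient. For lines, fix $\sigma$, $\ell$ and $K>1+4\sigma^2/\ell^2$. Lines at more than $45^\circ$ to the optical axis require $\Theta(\sqrt\kappa)$ moments. For lines of arbitrary direction, $\Omega(\kappa^3/\log\kappa)$ moments are necessary and $O(\kappa^3)$ suffice. For $\kappa\ge4$, no finite number of moments attains the CRB on all scenes, even for points.

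## I. Introduction

### A. Background

A calibrated camera can be localized from the images of known points and lines. The usual non-iterative approach accumulates a small matrix over the correspondences and extracts the pose from that matrix. Each correspondence is read once, memory does not grow with the number of features, and summaries of different batches can be added.

The first stage of FUSE-PnPL, by Zeng et al. [1], has this form and gives a consistent estimate. Its second stage is one Gauss–Newton (GN) iteration, which revisits every correspondence. The second stage matters because the correct weight of a feature depends on its distance from the camera, which is unknown during the first pass.

The iteration count can be improved only by reducing it to zero. We therefore ask whether a richer first stage could reach the same accuracy, and how large it would have to be. Points and lines each supply two constraints, and they give comparable accuracy in the simulations of [1]. For this question, however, they differ exponentially.

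### B. Related work

**Pose solvers:** Apart from normalization and the choice among candidate solutions, DLT [2], EPnP [3], DLS [4], OPnP [5], and the first stages of CPnP [6] and FUSE-PnPL use a fixed number of moments. Henry and Christian [7] weight DLT by inverse depth, using a preliminary pose. Chen, Eaton and Rosen [8] certify the maximum likelihood pose with a relaxation whose size grows with the number of points. To our knowledge, no lower bound was known for fixed-moment pose solvers as a class, nor any such solver with the guarantees below.

**Estimation from moments:** The Pitman–Koopman–Darmois theorem restricts exact sufficiency in fixed dimension to exponential families. The information retained by a set of moments is that of the projection of the score onto their span. This is classical in the generalized method of moments [9], and Lemma 2 is a version of it. Jiang, Wang and Yang [10] use it to show that learned moments of growing dimension recover efficiency. Huggins et al. [11] build approximate sufficient statistics from polynomials. Our concern is the smallest dimension over all choices of moments.

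**Separable kernel approximation:** We use two known expansions: exponential sums for negative powers [12], and the Gaussian integral behind positive features for the exponential kernel [13]. Such expansions have also been combined for attention kernels [14]. Our cubic lower bound uses the classical smoothing estimate for the Radon transform [15], which we rederive in the form needed.

### C. Main results

Let $\kappa$ bound the ratio between the largest and smallest camera-to-landmark distances. In the model of Section III, the following numbers of moments are needed to stay within a fixed factor $K$ of the CRB. Here $K>1$ in the first row, $K>1+4\sigma^2/\ell^2$ in the others, and $\sigma,\ell$ are fixed.

| Landmarks | Necessary | Sufficient |
|---|---|---|
| Points | $\Omega(\log\kappa)$ | $O(\log\kappa)$ |
| Points and lines at more than $45^\circ$ to the optical axis | $\Omega(\sqrt\kappa)$ | $O(\sqrt\kappa)$ |
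| Points and arbitrary lines | $\Omega(\kappa^3/\log\kappa)$ | $O(\kappa^3)$ |

The contributions are as follows.

(i) We construct one-pass solvers of the sizes in the last column. Their guarantee holds for the whole $6\times6$ asymptotic covariance.

(ii) We prove the lower bounds for arbitrary square-integrable moments with differentiable post-processing. They hold even if only the total variance of the camera position is required to be small.

(iii) We bound the loss at a given size. A $k$-moment solver loses a factor $\Omega(\kappa^{1/(2k+1)})$ on some point scene and $\Omega(\kappa/k^2)$ on some line scene. The implied constants are absolute, so these bounds hold at every noise level.

(iv) For $\kappa\ge4$, we show that no such solver is exactly efficient on all point scenes.

## II. Preliminaries

### A. Notations

The standard basis of $\mathbb R^3$ is $\mathbf e_1,\mathbf e_2,\mathbf e_3$, and $\mathbf E=[\mathbf e_1\ \mathbf e_2]^\top$. We write $\mathbf x^h=(\mathbf x,1)$. A superscript $o$ marks a true or noise-free value, and $\preceq$ is the positive semidefinite order. The letter $C$ denotes a positive constant that may change between occurrences and never depends on $\kappa$ or $k$.

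### B. Rigid transformation

A pose $\theta=(\mathbf R,\mathbf c)$ maps a world point $\mathbf X$ to $\mathbf R(\mathbf X-\mathbf c)$. Thus $\mathbf c$ is the camera center and $\mathbf a=\mathbf R^\top\mathbf e_3$ is the optical axis. Let $\Theta=\mathrm{SO}(3)\times\{\|\mathbf c\|\le1\}$. For $\boldsymbol\xi=(\mathbf s,\mathbf v)\in\mathbb R^6$, put
$$\theta\oplus\boldsymbol\xi=(\exp(\mathbf s^\wedge)\mathbf R,\ \mathbf c+\mathbf v),\qquad \mathbf s^\wedge\mathbf X=\mathbf s\times\mathbf X.$$
Gradients $\nabla$, Jacobians $\partial$ and pose covariances refer to $\boldsymbol\xi$.

## III. Problem formulation

### A. Point and line projection models

A point projects to $h_\theta(\mathbf X)=\mathbf E\mathbf R(\mathbf X-\mathbf c)/\mathbf a^\top(\mathbf X-\mathbf c)$. The denominator is its depth. A line through $\mathbf P$ with unit direction $\mathbf d$ has Plücker coordinates $\mathbf L=(\mathbf M,\mathbf d)$, where $\mathbf M=\mathbf P\times\mathbf d$. Its image has homogeneous coordinates $\mathbf R\mathbf m$, where $\mathbf m=\mathbf M-\mathbf c\times\mathbf d$.

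The *range* $\rho$ of a landmark is its distance from $\mathbf c$. For a line, $\rho=\|\mathbf m\|$.

As in [1], an observed segment is the noisy image of two points $\mathbf P^o,\mathbf Q^o$ on the line, which are unknown to the solver. A correspondence is
$$Z=(\mathbf X,\mathbf x),\quad \mathbf x=\mathbf x^o+\boldsymbol\epsilon,\qquad\text{or}\qquad Z=(\mathbf L,\mathbf p,\mathbf q),\quad(\mathbf p,\mathbf q)=(\mathbf p^o,\mathbf q^o)+\boldsymbol\epsilon.$$
Here $\mathbf x^o,\mathbf p^o,\mathbf q^o$ are the projections of $\mathbf X,\mathbf P^o,\mathbf Q^o$ under $\theta^o$. The noise $\boldsymbol\epsilon\sim\mathcal N(0,\sigma^2\mathbf I)$ is independent of the landmark, and $\sigma>0$ is known.

Define a scale $\lambda$ and an algebraic residual $\bar{\mathbf r}$ by
$$\begin{aligned}
\text{points:}&\quad \lambda=\mathbf a^\top(\mathbf X-\mathbf c),&\bar{\mathbf r}&=\mathbf E\mathbf R(\mathbf X-\mathbf c)-\lambda\mathbf x;\\
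\text{lines:}&\quad \lambda=\|\mathbf E\mathbf R\mathbf m\|=\|\mathbf a\times\mathbf m\|,&\bar{\mathbf r}&=[\mathbf p^h\ \mathbf q^h]^\top\mathbf R\mathbf m.
\end{aligned}$$
The geometric residual is $\mathbf r=\bar{\mathbf r}/\lambda$.

A *scene* consists of a pose $\theta^o$ and a probability distribution of landmarks, in which each line carries its pair $\mathbf P^o,\mathbf Q^o$. The solver receives $N$ independent correspondences from the scene. Fix $\ell\in(0,1/10]$ and $\kappa\ge4$.

**Assumption 1 (Visibility).** We have $\|\mathbf c^o\|<1$, and the landmark distribution has compact support. On this support:

- $1/\kappa<\rho<1$;
- $\mathbf X,\mathbf P^o,\mathbf Q^o$ have positive depth, and their projections have norm less than $1/2$;
- $\|\mathbf p^o-\mathbf q^o\|>\ell$.

The radius $1/2$ is the half-diagonal of the normalized image simulated in [1].

### B. Cramér–Rao bound

For a point, let $\mathbf J=\partial h_\theta(\mathbf X)$ at $\theta^o$. For a line whose image has unit normal $\mathbf n$, let $\mathbf J$ stack $\mathbf n\mathbf n^\top\partial h_\theta(\mathbf P^o)$ and $\mathbf n\mathbf n^\top\partial h_\theta(\mathbf Q^o)$. In both cases $\mathbf J^\top\mathbf J=(\partial\mathbf r)^\top\partial\mathbf r$ at $(\theta^o,Z^o)$. The information per correspondence is
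$$\mathbf F=\sigma^{-2}\,\mathbb E[\mathbf J^\top\mathbf J].$$
The matrix $\mathbf F^{-1}/N$ is the CRB when the positions of the endpoints along their lines are unknown; compare [16].

Split $\mathbf J=[\mathbf A\ \mathbf B]$ into rotation and position columns. The norm of $\mathbf A$ is bounded by an absolute constant. For a point at depth $z$,
$$\mathbf B=-(\mathbf E-\mathbf x^o\mathbf e_3^\top)\mathbf R^o/z.\tag{1}$$
For each endpoint of a line, this expression is multiplied on the left by $\mathbf n\mathbf n^\top$.

**Assumption 2 (Identifiability).** The matrix $\mathbf F$ is nonsingular, and $\theta^o$ is the only pose in $\Theta$ for which $\bar{\mathbf r}(\theta;Z^o)=0$ almost surely.

Let $\mathcal A_\kappa$ be the class of scenes satisfying both assumptions. Call a line *transversal* if $|\mathbf a^{o\top}\mathbf d|<1/\sqrt2$. Equivalently, its vanishing point lies outside the unit disc, possibly at infinity. Let $\mathcal T_\kappa\subset\mathcal A_\kappa$ contain the scenes whose lines are all transversal, and let $\mathcal P_\kappa\subset\mathcal T_\kappa$ contain those without lines.

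### C. Moment solvers

A *$k$-moment solver* for a class of scenes is an estimator
$$\hat\theta=T\Big(\frac1N\sum_{i=1}^N\boldsymbol\phi(Z_i)\Big),\qquad\boldsymbol\phi=(\phi_1,\dots,\phi_k).$$
The measurable maps $\boldsymbol\phi$ and $T$ may depend on $\kappa,\sigma,\ell$. On every scene of the class, we require that $\mathbb E\|\boldsymbol\phi\|^2<\infty$, that $T(\mathbb E\boldsymbol\phi)=\theta^o$, and that $T$ is differentiable at $\mathbb E\boldsymbol\phi$.

By the delta method, $\sqrt N$ times the pose error converges in law to some $\mathcal N(0,\boldsymbol\Sigma)$. A subscript $c$ denotes the position block of a matrix. For $K\ge1$, the solver is *$K$-accurate* if
$$\operatorname{tr}\boldsymbol\Sigma_c\le K\operatorname{tr}(\mathbf F^{-1})_c$$
on every scene of the class.

**Remark 1.** Some regularity of $T$ is needed for $k$ to measure anything. If one function takes rationally independent values on the cells of a fine partition, its average encodes the whole histogram. The model also fixes $\boldsymbol\phi$ in advance, so it excludes weights chosen from a preliminary pose, as in [7].

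## IV. Algorithm framework

Let $\mathcal W$ be a finite-dimensional space of continuous functions of $\mathbf X$ or $\mathbf L$, and let $\theta\mapsto w_\theta\in\mathcal W$ be smooth. Both are chosen in Section V. Define
$$\boldsymbol\psi(\theta;Z)=\tfrac12\big(\lambda^2\nabla\|\bar{\mathbf r}\|^2-\|\bar{\mathbf r}\|^2\nabla\lambda^2\big)=\tfrac12\lambda^4\nabla\|\mathbf r\|^2.$$
This is a polynomial of degree at most six in $Z$, with coefficients smooth in $\theta$. The solver has three components.

*(1) Accumulation.* Average the monomials in $Z$ of degree at most six, and their products with a basis of $\mathcal W$. Points and lines use separate accumulators. This takes $O(1+\dim\mathcal W)$ moments.

*(2) Bias-eliminated initialization.* Following the idea of [1], [6], let $\tilde\theta$ minimize over $\Theta$ the sample average of $\|\bar{\mathbf r}\|^2-2\sigma^2\lambda^2$.

*(3) Correction from the stored moments.* Let $\boldsymbol\Psi(\theta)$ be the sample average of $w_\theta\boldsymbol\psi(\theta;Z)$. Return
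$$\hat\theta=\tilde\theta\oplus\big(-[\partial\boldsymbol\Psi(\tilde\theta)]^{-1}\boldsymbol\Psi(\tilde\theta)\big),\tag{2}$$
or $\tilde\theta$ if the matrix is singular.

The last two components use only the stored averages, so their cost does not depend on $N$.

## V. Near-efficient estimator design

The ideal weight is $\lambda^{-4}$. We need a small space that approximates it in relative error for every pose.

**Lemma 1.** *Fix $\eta\in(0,1)$. For each of the three classes, one can choose $\mathcal W$ and $w_\theta$ so that*
$$|w_{\theta^o}\lambda(\theta^o)^4-1|\le\eta$$
*on the support of every scene. The dimension of $\mathcal W$ is $O(\log\kappa)$ for $\mathcal P_\kappa$, $O(\sqrt\kappa)$ for $\mathcal T_\kappa$, and $O(\kappa^3)$ for $\mathcal A_\kappa$. The constants depend only on $\eta$.*

Appendix A gives the proof. For points, it uses the fact that all landmarks lie in front of the camera. A negative power of the depth is then close to a short sum of decaying exponentials, each of which splits into a camera factor and a landmark factor. A visible transversal line also passes the camera on a known side. For general lines, we tabulate weights on a grid of poses.

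Put $K_0=1$ for $\mathcal P_\kappa$, and $K_0=1+4\sigma^2/\ell^2$ for the other two classes.

**Theorem 1.** *For every $K>K_0$, there are moment solvers with $\boldsymbol\Sigma\preceq K\mathbf F^{-1}$ on every scene of $\mathcal P_\kappa$, $\mathcal T_\kappa$ and $\mathcal A_\kappa$. They use $O(\log\kappa)$, $O(\sqrt\kappa)$ and $O(\kappa^3)$ moments, respectively. The constants depend only on $K/K_0$.*

Appendix B gives the proof.

**Remark 2.** The factor $K_0$ bounds the usual errors-in-variables term [17] caused by noise along the segment. It arises in the proof even with exact weights. For one pixel of noise and segments longer than 20 pixels, $K_0=1.01$.

**Remark 3.** We count real numbers, not bits, and have not optimized constants. The exponential moments have dynamic range $e^{O(\kappa)}$, and we claim no robustness to false correspondences.

## VI. Lower bounds

Fix a $k$-moment solver with $k\ge1$, and let $V=\operatorname{span}\{1,\phi_1,\dots,\phi_k\}$. The score in direction $\boldsymbol\xi$ is $S_{\boldsymbol\xi}=\sigma^{-2}(\mathbf J\boldsymbol\xi)^\top\boldsymbol\epsilon$.

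**Lemma 2.** *For every scene in the solver's class and every $\mathbf u\in\mathbb R^3$, some $f\in V$ satisfies*
$$\mathbb Ef^2=\mathbf u^\top\boldsymbol\Sigma_c\mathbf u,\qquad\mathbb E[fS_{(\mathbf s,\mathbf v)}]=\mathbf u^\top\mathbf v\quad\text{for all }\mathbf s,\mathbf v.$$

Appendix C gives the proof.

Our hard configurations need not determine the pose by themselves. The next lemma completes them to valid scenes. A *core* is a finite measure $\nu$ on landmarks, either all points or all lines, that satisfies Assumption 1 at a pose $(\mathbf I,\mathbf c)$. Its landmarks must be of a type allowed in the solver's class. Write $\mathbb E_\nu$ for integration over $\nu$ and the noise. Set
$$\mathbf u=(1,0,4)/\sqrt{17}\ \text{ for points},\qquad\mathbf u=\mathbf e_2\ \text{ for lines},\qquad S=S_{(0,\mathbf u)}.$$

**Lemma 3.** *For each $\gamma\in(0,1]$ there is a constant $C_\gamma\ge4$ with the following property. Suppose that the solver is $K$-accurate and that $1/\kappa\le\tau\le1/(C_\gamma\sqrt K)$. Let $\nu$ be a core that gives mass $\alpha>0$ to a set on which*
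$$\|\mathbf B\mathbf u\|\ge\gamma/\tau,\qquad\|\mathbf B\|\le1/(\gamma\tau).\tag{3}$$
*Then some $f\in V$ satisfies*
$$\mathbb E_\nu[fS]\ge\tfrac12,\qquad\mathbb E_\nu f^2\le C_\gamma K\sigma^2\tau^2/\alpha.\tag{4}$$

Appendix D gives the proof. It remains to find families of cores that no small space $V$ can serve. The first two use points at geometrically spaced depths and lines tangent to a parabola.

**Theorem 2.** *There is an absolute constant $C$ such that every $K$-accurate $k$-moment solver satisfies*
$$K\ge\frac{\kappa^{1/(2k+1)}}{C}\ \text{ on }\mathcal P_\kappa,\qquad K\ge\frac{\kappa}{Ck^2}\ \text{ on }\mathcal T_\kappa.$$

Appendix E gives the proof. The third family uses lines filling about $\kappa/\log\kappa$ parallel planes. The camera moves just beside one plane, and each plane costs about $\kappa^2$ moments.

**Theorem 3.** *Fix $K\ge1$, $\sigma$ and $\ell$. There is $C=C(K,\sigma,\ell)$ such that, for all $\kappa\ge C$, every $K$-accurate $k$-moment solver for $\mathcal A_\kappa$ has*
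$$k\ge\frac{\kappa^3}{C\log\kappa}.$$

Appendix F gives the proof. Both lower bounds for lines use scenes containing no points.

**Remark 4.** Theorem 3 is a statement at fixed noise. The constant in its proof grows exponentially in $1/\sigma^2$, and its hard segments lie near their vanishing points. Theorem 2 is uniform in $\sigma$ and uses long segments.

Theorems 1–3 give the table in Section I-C. Finally, the requirement $K>1$ for points cannot be removed.

**Theorem 4.** *For every $\kappa\ge4$, no moment solver for $\mathcal P_\kappa$ is $1$-accurate.*

Appendix G gives the proof.

## VII. Conclusion

The second pass of FUSE-PnPL cannot be replaced by finitely many fixed moments without losing efficiency. If a constant factor above $K_0$ is tolerated, the replacement has logarithmic size for points, square-root size for transversal lines, and nearly cubic size for arbitrary lines. In the last case, no choice of moments improves on a table of camera positions by more than a logarithmic factor. That logarithmic gap remains open, as does the cost for arbitrary lines when $\sigma$ decreases with $\kappa$.

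## Appendix A. Proof of Lemma 1

**Visible sets.** Let $\mathcal V_\theta$ be the set of landmarks of the allowed type with
$$1/\kappa\le\rho\le1,\qquad 4\rho/5\le\lambda\le\rho.$$
For lines in the class $\mathcal T_\kappa$, also require
$$|\mathbf a^\top\mathbf d|\le1/\sqrt2,\qquad(\mathbf a\times\mathbf d)^\top\mathbf m\ge\rho/5.\tag{5}$$

Every landmark of a scene lies in $\mathcal V_{\theta^o}$. Indeed, its image meets the disc of radius $1/2$, which gives $\rho^2\le5\lambda^2/4$. To check (5), write $\mathbf P^o-\mathbf c=z(\mathbf a+\mathbf b)$ with $z>0$, $\mathbf b\perp\mathbf a$ and $\|\mathbf b\|\le1/2$. With $\delta=|\mathbf a^\top\mathbf d|$,
$$(\mathbf a\times\mathbf d)^\top\mathbf m\ge z\big(1-\delta^2-\tfrac12\delta\sqrt{1-\delta^2}\big)\ge z/4,$$
whereas $\rho\le z\sqrt5/2$.

It suffices to find, for each $\theta$ separately, an element of $\mathcal W$ with relative error at most $\eta/2$ on $\mathcal V_\theta$. The set $\{(\theta,Y):Y\in\mathcal V_\theta\}$ is compact, so this element has error at most $\eta$ for all nearby poses. The error constraint is convex in the weight. A finite smooth partition of unity on $\Theta$ then produces $w_\theta$.

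**Two expansions.** Below, $\approx$ denotes a relative error that can be made arbitrarily small by changing constants.

Let $G$ be a bounded unimodal probability density. For every real $x$, the sum $\Delta\sum_{j\in\mathbb Z}G(j\Delta-x)$ differs from $1$ by at most $2\Delta\max G$. By monotonicity of the tails, the terms with $|j\Delta-x|>C$ have uniformly small total when $C$ is large.

First take $G(x)=e^{px-e^x}/\Gamma(p)$, with $p>0$ fixed, and shift by $-\log y$. With $t_j=e^{j\Delta}$,
$$y^{-p}\approx\frac{\Delta}{\Gamma(p)}\sum_{1/C\le t_j\le C\kappa}t_j^pe^{-t_jy},\qquad\frac1{10\kappa}\le y\le2.\tag{6}$$
There are $O(\log\kappa)$ terms, and $\sum_j(1+\sqrt{t_j})=O(\sqrt\kappa)$.

Next take the standard normal density $G$, shift by $\sqrt t(x+x')$, and multiply by $e^{txx'}$. Uniformly in $t>0$ and $|x|,|x'|\le1$,
$$e^{txx'}\approx\Delta\sum_{|j\Delta|\le2\sqrt t+C}G(j\Delta)\,e^{\sqrt t\,j\Delta x-tx^2/2}\,e^{\sqrt t\,j\Delta x'-tx'^2/2}.\tag{7}$$
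This separates $x$ from $x'$ with $O(1+\sqrt t)$ terms.

**Points.** Fix a sufficiently fine finite net of the unit sphere, and choose $\mathbf g$ in it close to $\mathbf a$. On $\mathcal V_\theta$ we have $y=\mathbf g^\top(\mathbf X-\mathbf c)\approx\lambda$. Apply (6) with $p=4$. Since $e^{-ty}=e^{t\mathbf g^\top\mathbf c}e^{-t\mathbf g^\top\mathbf X}$, the $O(\log\kappa)$ functions $e^{-t_j\mathbf g^\top\mathbf X}$ suffice.

**Transversal lines.** Take a finite continuous partition of unity $\chi_i(\mathbf d)$ on the sphere, with $\chi_i$ supported within $1/20$ of a unit vector $\mathbf d_i$. Also fix a finite $1/20$-net of the unit ball.

Given $\theta$, consider an $i$ whose support contains a direction with $|\mathbf a^\top\mathbf d|\le1/\sqrt2$. Choose a net vector $\mathbf g$ within $1/20$ of $\mathbf a\times\mathbf d_i$. Then $\|\mathbf d_i\times\mathbf g\|\ge1/\sqrt2-1/10>0.6$. Let $\mathbf b_0,\mathbf b_1$ be an orthonormal basis of $\mathbf g^\perp$, with $\mathbf b_0$ along $\mathbf d_i\times\mathbf g$. On the support of $\chi_i$,
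$$\mathbf d\times\mathbf g=\beta(\mathbf b_0+x\mathbf b_1),\qquad\tfrac12\le\beta\le1,\quad|x|\le1.$$
The functions $\beta(\mathbf d)$ and $x(\mathbf d)$ depend only on $(i,\mathbf g)$, and there are boundedly many such pairs.

For lines of $\mathcal V_\theta$ in this support, $\|\mathbf g-\mathbf a\times\mathbf d\|\le1/10$. Hence (5) gives
$$y:=\frac{\mathbf g^\top\mathbf m}{\beta}=\frac{\mathbf g^\top\mathbf M}{\beta}-\mathbf b_0^\top\mathbf c-x\,\mathbf b_1^\top\mathbf c\ \in\ [\rho/10,\,2\rho].$$
Only the last term couples the line and the camera. Apply (6), and then apply (7) to each exponential with $x'=\mathbf b_1^\top\mathbf c$. All terms are positive, so relative errors are preserved under summation. For each fixed $p$, this approximates $y^{-p}$ from a space of dimension $O(\sqrt\kappa)$ that does not depend on $\theta$.

The ratio $q=\lambda^2/y^2$ lies in $[0.16,100]$. By the Weierstrass theorem, $q^{-2}\approx\sum_{j\le D}\pi_jq^j$ on this interval, with a polynomial depending only on $\eta$. Therefore
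$$\lambda^{-4}\approx\sum_{j\le D}\pi_j\lambda^{2j}y^{-4-2j}.$$
Each $\lambda^{2j}$ is a polynomial in $\mathbf L$ of degree $2j$. Replacing the powers of $y$ by approximations of relative error $\eta'$ adds a relative error of at most $\eta'\sum_j|\pi_j|100^{j+2}$. Choose $\eta'$ small, multiply by $\chi_i$, and sum over $i$. The dimension remains $O(\sqrt\kappa)$.

**Arbitrary lines.** Take an $\eta'$-net of axes $\mathbf a'$ and an $(\eta'/\kappa)$-net of centers $\mathbf c'$. There are $O(\kappa^3)$ pairs. For the pair nearest to $\theta$, the corresponding scale satisfies
$$|\lambda'-\lambda|\le\eta'\rho+\eta'/\kappa\le3\eta'\lambda\quad\text{on }\mathcal V_\theta.$$
The functions $\max\{\lambda',1/(2\kappa)\}^{-4}$ therefore suffice.

For mixed scenes, take the direct sum of the point space and the line space. ∎

## Appendix B. Proof of Theorem 1

For both feature types and every $\theta$, averaging over the noise gives
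$$\mathbb E_{\boldsymbol\epsilon}\|\bar{\mathbf r}(\theta;Z)\|^2=\|\bar{\mathbf r}(\theta;Z^o)\|^2+2\sigma^2\lambda^2.\tag{8}$$
By Assumption 2, the population objective of the initialization has the unique minimizer $\theta^o$. It is interior to $\Theta$, and the Hessian there is $2\mathbb E[\lambda^2\mathbf J^\top\mathbf J]\succ0$. Compactness and the implicit function theorem show that $\tilde\theta$ is a smooth function of the moments near their mean. The moments are square-integrable, because the landmarks have compact support and the noise is Gaussian.

When (8) is substituted into $\boldsymbol\psi$, the terms in $\sigma^2$ cancel. Thus $\mathbb E_{\boldsymbol\epsilon}\boldsymbol\psi(\theta;Z)=\boldsymbol\psi(\theta;Z^o)$. The function $\mathbb E\boldsymbol\Psi$ therefore vanishes at $\theta^o$, where its Jacobian is
$$\mathbf H=\mathbb E[\omega\mathbf J^\top\mathbf J],\qquad\omega=w_{\theta^o}\lambda^4\in[1-\eta,1+\eta].$$
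So (2) is smooth near the mean of the moments and returns $\theta^o$ there. The error of $\tilde\theta$ cancels to first order in (2), leaving $-\mathbf H^{-1}\boldsymbol\Psi(\theta^o)$. Consequently
$$\boldsymbol\Sigma=\mathbf H^{-1}\,\mathbb E\big[\omega^2(\partial\mathbf r)^\top\mathbf r\mathbf r^\top\partial\mathbf r\big]\,\mathbf H^{-1},$$
where $\mathbf r$ and $\partial\mathbf r$ are evaluated at $(\theta^o,Z)$.

For a point, $\mathbb E_{\boldsymbol\epsilon}(\mathbf r^\top\partial\mathbf r\,\boldsymbol\xi)^2=\sigma^2\|\mathbf J\boldsymbol\xi\|^2$.

For a line, let $\mathbf t$ be the unit tangent of its image. Since $\mathbf n$ is a unit vector, $\partial\mathbf n\,\boldsymbol\xi=b\,\mathbf t$ for some scalar $b$. The residual of $\mathbf p$ is $\mathbf n^\top\boldsymbol\epsilon_p$. Its derivative along $\boldsymbol\xi$ is the noise-free derivative plus $b\,\mathbf t^\top\boldsymbol\epsilon_p$. The same holds for $\mathbf q$. Normal and tangential noises are independent, so
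$$\mathbb E_{\boldsymbol\epsilon}(\mathbf r^\top\partial\mathbf r\,\boldsymbol\xi)^2=\sigma^2\big(\|\mathbf J\boldsymbol\xi\|^2+2\sigma^2b^2\big).$$
The two noise-free derivatives differ by $\pm b\|\mathbf p^o-\mathbf q^o\|$. Hence $\ell^2b^2\le2\|\mathbf J\boldsymbol\xi\|^2$, and the last display is at most $\sigma^2K_0\|\mathbf J\boldsymbol\xi\|^2$.

It follows that
$$\boldsymbol\Sigma\preceq\sigma^2K_0(1+\eta)\mathbf H^{-1}\preceq K_0\frac{1+\eta}{1-\eta}\mathbf F^{-1}.$$
Choose $\eta$ so that the last factor is at most $K$, and apply Lemma 1. ∎

## Appendix C. Proof of Lemma 2

Let $\mathbf D$ be the derivative of the position part of $T$ at $\mathbb E\boldsymbol\phi$, and put $f=\mathbf u^\top\mathbf D(\boldsymbol\phi-\mathbb E\boldsymbol\phi)$. The delta method gives the first identity.

Move the pose to $\theta^o\oplus t\boldsymbol\xi$, keeping all 3D points and lines fixed. Replace each noise-free endpoint by its orthogonal projection onto the new image line, and back-project it to obtain the new $\mathbf P^o$ or $\mathbf Q^o$.

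For small $|t|$, this is a scene of the same class. The strict inequalities persist by compactness, and $\mathbf F$ stays nonsingular. The function $\mathbb E\|\bar{\mathbf r}(\theta;Z^o)\|^2$ changes continuously in $C^2(\Theta)$, so its nondegenerate zero remains unique.

The noise-free measurement moves by $t\mathbf J\boldsymbol\xi+O(t^2)$, uniformly on the support. Conditionally on the original landmark and its endpoints, the Gaussian likelihood ratio is therefore $1+tS_{\boldsymbol\xi}+O(t^2)$ in $L^2$. Since $\boldsymbol\phi\in L^2$, the mean of the moments has derivative $\mathbb E[\boldsymbol\phi S_{\boldsymbol\xi}]$ at $t=0$. The solver maps this mean to the position $\mathbf c^o+t\mathbf v$. Differentiating gives $\mathbf D\,\mathbb E[\boldsymbol\phi S_{\boldsymbol\xi}]=\mathbf v$, which proves the second identity. ∎

## Appendix D. Proof of Lemma 3

We add two groups of landmarks to the core. They are described in camera coordinates, so the true pose is $(\mathbf I,0)$.

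**The frame.** Let $\nu_F$ be a fixed probability distribution with a positive density on a small compact neighborhood of the point $(0,0,1/2)$. In the line case, use a neighborhood of the line through this point parallel to $\mathbf e_1$, with image endpoints near $(\pm1/4,0)$. These landmarks satisfy Assumption 1, and the lines are transversal.

The frame satisfies Assumption 2. If $(\mathbf R',\mathbf c')$ has zero algebraic residual, then
$$\mathbf R'(\mathbf X-\mathbf c')\times\mathbf X=0\qquad\text{or}\qquad\mathbf R'(\mathbf M-\mathbf c'\times\mathbf d)\times\mathbf M=0$$
on an open set. By analyticity, this holds for all points or all lines. The terms quadratic in $\mathbf X$ or $\mathbf M$ make every vector an eigenvector of $\mathbf R'$, so $\mathbf R'=\mathbf I$. The linear terms then give $\mathbf c'=0$.

The same argument applies to the linearized identities $(\mathbf s\times\mathbf X-\mathbf v)\times\mathbf X=0$ and $(\mathbf s\times\mathbf M-\mathbf v\times\mathbf d)\times\mathbf M=0$. Hence
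$$\int\|\mathbf J\boldsymbol\xi\|^2d\nu_F\ge\|\boldsymbol\xi\|^2/C.\tag{9}$$

**The anchors.** In the point case, let $\nu_A$ be a unit mass at $\tau(1/4,0,1)$. In the line case, put unit masses on the two lines parallel to $\mathbf e_2$ through $\tau(\pm1/4,0,1)$, with image endpoints at heights $\pm1/4$. These landmarks are admissible. Write $\mathbf v_\perp$ for the component of $\mathbf v$ orthogonal to $\mathbf u$. By (1), the anchors satisfy
$$\mathbf B\mathbf u=0,\qquad\int\|\mathbf B\mathbf v\|^2d\nu_A\ge\frac{\|\mathbf v_\perp\|^2}{C\tau^2}.\tag{10}$$

**The completed scene.** Let $\nu^*=\nu+\alpha\nu_A+\alpha\nu_F$, with total mass $m^*$. Then $\nu^*/m^*$ is a scene of the class. Put $Q=\int\|\mathbf A\mathbf s+\mathbf B\mathbf v\|^2d\nu^*$. Constants may now depend on $\gamma$.

By (9), $\alpha\|\mathbf s\|^2\le CQ$. The anchors and the set in (3) have total mass at most $3\alpha$, and $\mathbf A$ is bounded. The integral of $\|\mathbf B\mathbf v\|^2$ over them is therefore at most $CQ$. By (10), $\alpha\|\mathbf v_\perp\|^2/\tau^2\le CQ$. On the set in (3),
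$$\gamma|\mathbf u^\top\mathbf v|/\tau\le\|\mathbf B\mathbf v\|+\|\mathbf v_\perp\|/(\gamma\tau).$$
Thus $\alpha\|\mathbf v\|^2/\tau^2\le CQ$ for all $\mathbf s,\mathbf v$. Taking the Schur complement gives
$$\operatorname{tr}(\mathbf F^{-1})_c\le Cm^*\sigma^2\tau^2/\alpha.$$

Take the function from Lemma 2 and divide it by $m^*$. By $K$-accuracy, the resulting $f$ satisfies
$$\mathbb E_{\nu^*}[fS]=1,\qquad\mathbb E_{\nu^*}f^2\le CK\sigma^2\tau^2/\alpha.$$
The anchors contribute nothing to the first integral, since $S=0$ there. By Cauchy–Schwarz, the frame contributes at most
$$(CK\sigma^2\tau^2/\alpha)^{1/2}(C\alpha/\sigma^2)^{1/2}=C\tau\sqrt K.$$
This is at most $1/2$ when $C_\gamma$ is large enough, which proves (4). The construction also shows that $\boldsymbol\phi$ is square-integrable on every core. ∎

## Appendix E. Proof of Theorem 2

We use a diagonal dominance argument. Let $C_*=C_{1/5}$ be the constant of Lemma 3. Suppose that $k+1$ landmarks, indexed by $j$, and $k+1$ poses $(\mathbf I,\mathbf c_i)$ have the following properties.

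- All landmarks are admissible at all these poses, and the noise-free measurement of landmark $j$ does not depend on $i$.
- At pose $i$, landmark $j$ has $\mathbf B\mathbf u=\mathbf b_j/D_{ij}$, with $D_{ij}>0$ and $\|\mathbf b_j\|\le2$.
- At pose $i$, landmark $i$ satisfies (3) with $\gamma=1/5$ and $\tau=D_{ii}\in[1/\kappa,\,1/(C_*\sqrt K)]$.

We claim that, for any positive numbers $g_0,\dots,g_k$,
$$64C_*K\,\max_i\sum_{j\ne i}\frac{g_jD_{ii}}{g_iD_{ij}}\ge1.\tag{11}$$

Let $\mathbb E_j$ be expectation given landmark $j$. It does not depend on the pose. Define $U_j(f)=\sigma^{-2}\mathbb E_j[f\,\mathbf b_j^\top\boldsymbol\epsilon]$, so that $|U_j(f)|\le(2/\sigma)(\mathbb E_jf^2)^{1/2}$.

These $k+1$ linear functionals vanish on constants. They therefore satisfy a nontrivial relation $\sum_jy_jU_j=0$ on $V$. Choose $i$ maximizing $|y_i|/g_i$, and rescale so that $y_i=g_i$ and $|y_j|\le g_j$ for all $j$.

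At pose $i$, give landmark $j$ mass $g_jD_{ij}$. Lemma 3, with $\alpha=g_iD_{ii}$, provides $f$ such that
$$\frac12\le\sum_jg_jU_j(f)=\sum_{j\ne i}(g_j-y_j)U_j(f)\le\frac4\sigma\Big(\sum_{j\ne i}\frac{g_j}{D_{ij}}\Big)^{1/2}(\mathbb E_\nu f^2)^{1/2}.$$
Since $\mathbb E_\nu f^2\le C_*K\sigma^2D_{ii}/g_i$, this proves (11).

**Points.** Define $q$ by $q^k=\kappa/(2C_*\sqrt K)$, and suppose first that $q\ge4$. For $0\le i,j\le k$, put
$$z_j=q^j/\kappa,\qquad\mathbf X_j=z_j\mathbf e_3,\qquad\mathbf c_i=-z_i\mathbf e_3.$$
Every point projects to the origin. The three properties hold with $D_{ij}=z_i+z_j$ and $\mathbf b_j=(-1/\sqrt{17},0)$. With $g_j=\sqrt{z_j}$, the sum in (11) is
$$\sum_{j\ne i}\frac{2\sqrt{z_iz_j}}{z_i+z_j}\le\frac4{\sqrt q-1}\le\frac8{\sqrt q}.$$
Thus $q\le(512C_*K)^2$. This inequality also holds when $q<4$. Hence $\kappa\le(512C_*K)^{2k+1}$.

**Lines.** Put $\tau=2/\kappa$. If $\tau>1/(C_*\sqrt K)$, then $K>\kappa^2/(4C_*^2)$ and the bound follows. Otherwise, let $t_j=j/(4k)$ and take
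$$\mathbf L_j=\{(x,\,0,\,t_j^2-2t_jx):x\in\mathbb R\},\qquad\mathbf c_i=(t_i,\,0,\,-t_i^2-\tau).$$
These lines have slope at most $1/2$ in absolute value, so they are transversal. With $D_{ij}=\tau+(t_i-t_j)^2$, their ranges are $D_{ij}/\sqrt{1+4t_j^2}\in(1/\kappa,1)$.

Every line projects onto the horizontal image axis. Choose the image endpoints $(\pm1/4,0)$ at every pose. Their depths are $D_{ij}/(1\pm t_j/2)>0$. By (1),
$$\mathbf B=\mathbf b_j\mathbf e_2^\top/D_{ij},\qquad\mathbf b_j=-(0,\ 1+t_j/2,\ 0,\ 1-t_j/2).$$
Since $1\le\|\mathbf b_j\|\le2$, the three properties hold. With $g_j=1$, the sum in (11) is at most
$$16k^2\tau\sum_{j\ne i}(i-j)^{-2}\le106k^2/\kappa.$$
This gives $K\ge\kappa/(Ck^2)$. ∎

## Appendix F. Proof of Theorem 3

Constants may depend on $K,\sigma,\ell$. Let $\Lambda\ge1$ be a constant to be chosen, and put
$$\tau=2/\kappa,\qquad H=\lfloor\kappa/(\Lambda\log\kappa)\rfloor.$$
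Take $\kappa$ large enough that $H\ge1$, $1/(4H)\ge2\tau$ and $\tau\le1/20$.

**The cores.** Consider the lines
$$\mathbf L(j,\beta,b)=\{(b+\beta z,\ j/(4H),\ z):z\in\mathbb R\},\qquad1\le j\le H,\quad|\beta|\le\tfrac18,\quad|b|\le\tfrac14.$$
Let $\nu$ be counting measure in $j$ times Lebesgue measure in $(\beta,b)$. The cameras have $\mathbf R=\mathbf I$ and
$$\mathbf c=(c_1,\ i/(4H)-\tau,\ c_3),\qquad1\le i\le H,\quad|c_1|,|c_3|\le\tfrac18.$$
Define the offset $\boldsymbol\delta=(\delta_1,\delta_2)$ by
$$\delta_1=b+\beta c_3-c_1,\qquad\delta_2=(j-i)/(4H)+\tau.$$
Then $\delta_2=\tau$ for $j=i$, and $|\delta_2|\ge|j-i|/(8H)\ge\tau$ otherwise. Since $\rho^2=\delta_1^2/(1+\beta^2)+\delta_2^2$, all ranges lie in $(1/\kappa,1)$.

The point of the line at depth $z$ projects to $(\beta,0)+\boldsymbol\delta/z$. Choose the endpoints at depths $\|\boldsymbol\delta\|/\ell$ and $\|\boldsymbol\delta\|/(3\ell)$. Their images are $2\ell$ apart and have norm at most $1/8+3\ell<1/2$. So each camera defines a core. By (1),
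$$\|\mathbf B\mathbf e_2\|=\sqrt{10}\,\ell\,|\delta_1|/\|\boldsymbol\delta\|^2,\qquad\|\mathbf B\|\le1/\|\boldsymbol\delta\|.$$
The set $\{j=i,\ \tau\le\delta_1\le2\tau\}$ has mass $\tau/4$ and satisfies (3) with $\gamma=\ell$. For large $\kappa$, Lemma 3 gives functions $f_{\mathbf c}\in V$ with
$$\mathbb E_\nu[f_{\mathbf c}S]\ge\tfrac12,\qquad\mathbb E_\nu f_{\mathbf c}^2\le C/\kappa.\tag{12}$$
This constant does not depend on $\Lambda$.

**Localizing the score.** Let $\mathcal G=\{j=i,\ |\delta_1|\le\Lambda\tau,\ \|\boldsymbol\epsilon\|\le\Lambda\sigma\}$. We bound $\mathbb E_\nu S^2$ on the three parts of its complement, using $\int_{\mathbb R}\|\boldsymbol\delta\|^{-2}d\delta_1=\pi/|\delta_2|$.

- The planes $j\ne i$ contribute at most $CH\log(2H)\le C\kappa/\Lambda$.
- The part with $j=i$ and $|\delta_1|>\Lambda\tau$ contributes at most $C\kappa/\Lambda$.
- The part with $j=i$ and $\|\boldsymbol\epsilon\|>\Lambda\sigma$ contributes at most $C\kappa/\Lambda^2$, by the fourth moment of $\boldsymbol\epsilon$.

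These constants do not depend on $\Lambda$ either. By (12) and Cauchy–Schwarz, we can fix $\Lambda$ so that
$$\mathbb E_\nu[f_{\mathbf c}S\mathbf 1_{\mathcal G}]\ge\tfrac14.\tag{13}$$

**A common Hilbert space.** Write $\mathbf y=(\mathbf p,\mathbf q)$ for the measurement. Let $\mathcal H$ be the $L^2$ space, under counting and Lebesgue measure, of functions of $(j,\beta,b,\mathbf y)$ with $1\le j\le H$, $|\beta|\le1/8$, $b\in\mathbb R$ and $\|\mathbf y\|\le1+\Lambda\sigma$.

On this ball, the conditional Gaussian density of $\mathbf y$ lies between two positive constants, uniformly over lines and cameras. Restrict the functions of $V$ to the ball and set them to zero for $|b|>1/4$. They form a subspace of $\mathcal H$ of dimension at most $k+1$. Let $\Pi$ be the orthogonal projection onto it. By (12), $\|f_{\mathbf c}\|_{\mathcal H}^2\le C/\kappa$.

The event $\mathcal G$ forces $\mathbf y$ into the ball. So (13) reads $\langle f_{\mathbf c},g_{\mathbf c}\rangle\ge1/4$, where $g_{\mathbf c}$ is $S\mathbf 1_{\mathcal G}$ times the conditional density. When $j=i$, the noise-free endpoints and $\mathbf B\mathbf e_2$ depend only on $(\beta,\delta_1)$. Hence
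$$g_{\mathbf c}=\mathbf 1_{\{j=i\}}\,G(\beta,\ b+\beta c_3-c_1,\ \mathbf y)$$
for one function $G$ common to all cameras. It satisfies $|G|\le C\kappa$ and vanishes for $|\delta_1|>\Lambda\tau$. Its Fourier transform in the second variable therefore satisfies $|\hat G(\beta,\omega,\mathbf y)|\le C$.

Remove the frequencies $|\omega|\le\eta\kappa$ from $G$, and let $g'_{\mathbf c}$ be the resulting function. By Plancherel's theorem, $\|g_{\mathbf c}-g'_{\mathbf c}\|_{\mathcal H}^2\le C\eta\kappa$. For a sufficiently small constant $\eta$, we get $\langle f_{\mathbf c},g'_{\mathbf c}\rangle\ge1/8$. Thus, for every camera in the family,
$$\|\Pi g'_{\mathbf c}\|_{\mathcal H}^2\ge\kappa/C.\tag{14}$$

**The contribution of one function.** The formula for $g'_{\mathbf c}$ makes sense for all $(c_1,c_3)\in\mathbb R^2$. Let $f\in\mathcal H$ have norm one, and let $\hat f$ be its Fourier transform in $b$. The Fourier transform of $c_1\mapsto\langle f,g'_{\mathbf c}\rangle$ is
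$$\mathbf 1_{\{|\omega|>\eta\kappa\}}\int e^{-\mathrm i\omega\beta c_3}\,\Phi_i(\beta,\omega)\,d\beta,\qquad\Phi_i(\beta,\omega)=\int\hat f(i,\beta,\omega,\mathbf y)\,\overline{\hat G(\beta,\omega,\mathbf y)}\,d\mathbf y.$$
Since $\hat G$ is bounded, $|\Phi_i|^2\le C\int|\hat f|^2d\mathbf y$. Apply Plancherel's theorem in $c_1$ and then in $c_3$:
$$\sum_i\iint_{\mathbb R^2}\langle f,g'_{\mathbf c}\rangle^2\,dc_1\,dc_3=\sum_i\int_{|\omega|>\eta\kappa}\int\frac{|\Phi_i(\beta,\omega)|^2}{|\omega|}\,d\beta\,d\omega\le\frac C\kappa.$$

Sum this inequality over an orthonormal basis of the range of $\Pi$. The cameras occupy $H$ squares of area $1/16$, so (14) gives
$$\frac{H\kappa}{C}\le\sum_i\iint_{\mathbb R^2}\|\Pi g'_{\mathbf c}\|_{\mathcal H}^2\,dc_1\,dc_3\le\frac{C(k+1)}\kappa.$$
Hence $k+1\ge H\kappa^2/C$, which proves the theorem. ∎

## Appendix G. Proof of Theorem 4

Suppose that a $k$-moment solver is $1$-accurate. In any scene, take $f$ from Lemma 2 for a vector $\mathbf u$, and let $\boldsymbol\xi^*=(\mathbf s^*,\mathbf v^*)=\mathbf F^{-1}(0,\mathbf u)$. Then
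$$0\le\mathbb E(f-S_{\boldsymbol\xi^*})^2=\mathbf u^\top\big(\boldsymbol\Sigma_c-(\mathbf F^{-1})_c\big)\mathbf u.$$
Summing over $\mathbf u=\mathbf e_1,\mathbf e_2,\mathbf e_3$ shows that all three terms vanish. In particular, for $\mathbf u=\mathbf e_1$ we have $f=S_{\boldsymbol\xi^*}$ almost surely, with $v_1^*>0$.

Choose distinct $z_1,\dots,z_{k+2}\in(1/8,1/4)$. For each camera $(\mathbf I,-z_i\mathbf e_3)$, form a scene by mixing the points $z_j\mathbf e_3$ with the frame of Appendix D. Given point $j$, the law of $Z$ does not depend on $i$. By (1), the function $f$ for scene $i$ satisfies
$$\mathbb E_j[f\epsilon_1]=s_2^*-\frac{v_1^*}{z_i+z_j}.$$
The image of $V$ under $f\mapsto(\mathbb E_j[f\epsilon_1])_j$ has dimension at most $k$. Together with the all-ones vector, it spans a space containing every row of the Cauchy matrix $[1/(z_i+z_j)]$. That matrix has rank $k+2$, a contradiction. ∎

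## References

[1] G. Zeng, Y. Shen, Y. Peng, G. Shi, B. Mu and J. Wu, "FUSE-PnPL: Flexible, unified, statistically consistent, and asymptotically efficient camera pose estimation from points and lines," arXiv:2407.16151.

[2] R. Hartley and A. Zisserman, *Multiple View Geometry in Computer Vision*, 2nd ed., Cambridge University Press, 2003.

[3] V. Lepetit, F. Moreno-Noguer and P. Fua, "EPnP: An accurate O(n) solution to the PnP problem," *Int. J. Computer Vision*, 2009.

[4] J. A. Hesch and S. I. Roumeliotis, "A direct least-squares (DLS) method for PnP," *ICCV*, 2011.

[5] Y. Zheng, Y. Kuang, S. Sugimoto, K. Åström and M. Okutomi, "Revisiting the PnP problem: A fast, general and optimal solution," *ICCV*, 2013.

[6] G. Zeng, S. Chen, B. Mu, G. Shi and J. Wu, "CPnP: Consistent pose estimator for Perspective-n-Point problem with bias elimination," arXiv:2209.05824.

[7] S. Henry and J. A. Christian, "Optimal DLT-based solutions for the Perspective-n-Point," arXiv:2410.14164.

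[8] B.-S. Chen, C. E. Eaton and D. M. Rosen, "PnP\*: A certifiable solver for Perspective-n-Point," arXiv:2610.31797.

[9] W. K. Newey and D. McFadden, "Large sample estimation and hypothesis testing," *Handbook of Econometrics*, vol. 4, 1994.

[10] H. Jiang, Y. Wang and Y. Yang, "Neural estimation with Deep Sets: Sample-size transfer and statistical efficiency," arXiv:2612.21119.

[11] J. H. Huggins, R. P. Adams and T. Broderick, "PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference," *NeurIPS*, 2017.

[12] G. Beylkin and L. Monzón, "Approximation by exponential sums revisited," *Appl. Comput. Harmon. Anal.*, 2010.

[13] K. Choromanski et al., "Rethinking attention with Performers," *ICLR*, 2021.

[14] J. M. Luna, T. Bouhsine and K. Choromanski, "SLAY: Geometry-aware spherical linearized attention with Yat-kernel," arXiv:2602.04915.

[15] F. Natterer, *The Mathematics of Computerized Tomography*, Wiley, 1986.

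[16] N. Chernov and C. Lesort, "Statistical efficiency of curve fitting algorithms," arXiv:cs/0303015.

[17] W. A. Fuller, *Measurement Error Models*, Wiley, 1987.
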